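# Matching the Permutation Oracle in Bernoulli Multi-Bandit Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $M$ Bernoulli bandits with $K$ arms each that share a budget of $n\ge M$ pulls. A strategy is judged by the average simple regret of its recommendations. Our benchmark is an adaptive oracle that knows all the means and lacks only the order of the bandits. For fixed $K$, we give a single strategy whose regret exceeds the oracle's by $\tilde O(M^{-1/\max\{3,K-1\}})$ on every instance and for every $n\ge M$. As a bound that is uniform in $n$, this is optimal up to logarithms.

We also locate, up to logarithms, the budget at which knowing the instance starts to matter. Below $n=M^{(K+1)/(K-1)}$ the excess is negligible compared with the usual regret scale $\sqrt{M/n}$, and above it no strategy has this property. Finally, we approximate the oracle's regret by the value of a one-bandit problem with an expected budget, which quantifies the gain from dynamic allocation across bandits. Our strategy is not computationally efficient.

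## 1 Introduction

Suppose that a laboratory must pick one of $K$ options in each of $M$ separate studies and can afford $n$ measurements in total. Gabillon, Ghavamzadeh, Lazaric and Bubeck [10] formalized this as multi-bandit best arm identification. Their algorithm GapE is tuned with the complexity $H$, the sum of the inverse squared gaps, and its error probability decays exponentially in $n/H$. Their experiments, run at budgets comparable to the complexity, suggested two things that this bound does not explain: **1)** learning the difficulty of the instance online costs almost nothing, and **2)** moving pulls between bandits helps even when the bandits are identical.

We study a strong form of both observations for the average simple regret, the first of the three criteria in [10]. Give a competitor the complete list of mean vectors, hiding only which bandit has which vector, and let it use the best adaptive strategy for that list. Can a strategy that is told nothing do as well, with the same budget?

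Later work on best arm identification concentrated on error exponents. Successive Accepts and Rejects [5] dispenses with the knowledge of $H$ and loses a factor $\log(MK)$ in the exponent. For one bandit, a loss from not knowing the instance is unavoidable in general [6, 9]. Oracles that know an instance up to relabeling go back, in this literature, to [2]. For the related thresholding problem, [21, 18] compete with a non-adaptive oracle up to a constant factor in the exponent. The experiments of [18] again show adaptive methods beating that oracle, and its authors ask for a theory.

Our benchmark comes from Robbins' compound decision problem [19, 13]. The permutation oracle has been compared with rules that treat the problems separately in [13, 11, 12, 17], for data collected non-adaptively. Empirical Bayes methods have been developed for sequential tests with a given sampling cost [15], for estimation after adaptive experiments [1], and for designing an experiment from earlier studies [23]. The closest bandit papers learn across independently drawn tasks that each have their own horizon [14, 3, 16]. To our knowledge, none of these works competes with an oracle that divides one hard budget adaptively among the tasks.

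In this paper, rewards are Bernoulli, $K$ is fixed and $n\ge M$. The means are arbitrary. We prove that:

1. One strategy matches the oracle up to $o(\sqrt{M/n})$ on all instances when $n$ is below $M^{(K+1)/(K-1)}$ by a polylogarithmic factor. No strategy does so above that budget. For two arms the threshold is $n=M^3$.
2. The minimax excess regret, in the worst case over budgets, is $M^{-1/\max\{3,K-1\}}$ up to logarithms.
3. Up to the same error terms, the oracle's regret is that of a single bandit whose budget $n/M$ has to be respected only in expectation.

The main tool is a decoupling inequality that turns any joint adaptive strategy on shuffled bandits into a policy for one bandit.

## 2 Problem Setup

An instance is a list $\mu=(\mu_1,\dots,\mu_M)$ of vectors in $[0,1]^K$, with $M,K\ge2$. Pulling arm $k$ of bandit $m$ gives an independent Bernoulli reward with mean $\mu_{mk}$. A *strategy* $A$, possibly randomized, makes at most $n$ adaptive pulls and then recommends an arm $J_m$ for each bandit. With $\Delta_j(\theta)=\max_k\theta_k-\theta_j$, its regret is
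$$R_A(\mu)=\frac1M\sum_{m=1}^M\mathbb E\,\Delta_{J_m}(\mu_m).$$

Let $\mu^\sigma$ be the instance with its bandits reordered by the permutation $\sigma$. The regret of the *permutation oracle* and the *minimax excess regret* are
$$R^*(\mu)=\inf_A\frac1{M!}\sum_\sigma R_A(\mu^\sigma),\qquad \mathcal E(M,n)=\inf_A\sup_\mu\big[R_A(\mu)-R^*(\mu)\big].$$
The strategy in the first infimum may depend on $\mu$.

A *policy* $\pi$ is a possibly randomized rule for one bandit. It makes a random number $\tau$ of pulls and recommends an arm $J$. Let $G$ be the empirical distribution of $\mu_1,\dots,\mu_M$. For a bandit drawn from $G$, put $r(\pi)=\mathbb E\Delta_J$ and $t(\pi)=\mathbb E\tau$, and define
$$v_G(s)=\inf\{r(\pi):t(\pi)\le s\},\qquad \varphi(\lambda)=\inf_\pi\,[r(\pi)+\lambda t(\pi)].$$
We call $\lambda$ the *price* of a pull, and always write $\eta=\lambda^{1/3}$. Throughout,
$$s=\frac nM\ge1,\qquad \rho=\min\Big\{1,\frac{s^{(K-1)/2}}M\Big\},\qquad \gamma=\min\Big\{\frac13,\frac3{K+5}\Big\},\qquad \varepsilon=\frac{\rho^\gamma}{\sqrt s}.$$
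Note that $n^{-1/2}\le\varepsilon\le s^{-1/2}$.

Constants $c,C$, and those in $O(\cdot)$, depend only on $K$. Let $L=\lceil C_0\log n\rceil$, where $C_0$ is a sufficiently large constant. We write $a\lesssim b$ for $a\le CL^Cb$, and $\tilde O(b)$ for such a quantity $a$. An event holds *w.h.p.* if it fails with probability at most $n^{-20}$. In the upper-bound proofs we assume that $n$ exceeds a large constant, since otherwise the claims are trivial.

## 3 The Price-based Exploration Algorithm

Price-based Exploration (PriceE), shown in Fig. 1, replaces the budget by a price, as in Lagrangian relaxation [22]. For a given price, the subroutine Learn tests a sample of bandits thoroughly and selects a policy from a finite class. PriceE lowers the price until the selected policy would use up the budget, and then runs it on every bandit.

The finite class $\Pi_0(T',B)$ does not depend on the instance and is constructed in Appendix C. The quadratic penalty in Learn is a standard device (see, e.g., [7]).

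> **Learn($\lambda$)**
> 1. Set $T'=(K+1)\lceil L/\eta^2\rceil$, $B=\eta^2/\varepsilon$, $N=\lceil\eta^{3-K}/\varepsilon^2\rceil$ and $\kappa=1/(4B+2\lambda T')$.
> 2. For $i=1,\dots,N$, draw a bandit uniformly with replacement and pull each of its arms $2T'$ times. Simulate every $\pi\in\Pi_0(T',B)$ on the first halves of these samples. With $Z_k$ the mean of the second half for arm $k$, set $X_i(\pi)=\min\{\max_kZ_k-Z_J,\,2B\}+\lambda\tau$.
> 3. Return the minimizer $\pi_\lambda$ of $\sum_i(X_i+\kappa X_i^2)$ and its average simulated number of pulls $\hat t_\lambda$.
>
> **PriceE**
> 1. If $\Lambda^{12}\rho^\gamma>1$, allocate the pulls uniformly and return the empirical best arms.
> 2. Call Learn at $\lambda=1,\frac12,\frac14,\dots$ while $\lambda\ge\lambda_{\min}$. Stop at the first price that is not affordable.
> 3. If all these prices were affordable, let $\bar\pi$ be the last policy returned.
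> 4. Otherwise, let $\lambda_-$ be the unaffordable price and $\lambda_+=2\lambda_-$. Repeat $L$ times: call Learn at the midpoint, which replaces $\lambda_+$ if it is affordable and $\lambda_-$ if not. Let $\bar\pi$ mix $\pi_{\lambda_+}$ and $\pi_{\lambda_-}$ with the weights that make the average of $\hat t_\lambda+w(\lambda)$ equal to $s$.
> 5. Run $\bar\pi$ independently on every bandit, using fresh pulls, and return its recommendations.
>
> If the price $1$ is unaffordable, or a pull would exceed the budget, return arbitrary arms.

Figure 1: The PriceE algorithm.

The number $\Lambda$ is given by Proposition 1 below. The other quantities in Fig. 1 are
$$\lambda_{\min}=\frac{\Lambda^{12}\varepsilon}{s},\qquad u(\lambda)=\frac\varepsilon\lambda+\frac{\eta^{1-K}}{M\varepsilon^2},\qquad w(\lambda)=\Lambda^3u(\lambda).$$
A price is *affordable* if $\hat t_\lambda+w(\lambda)\le s$.

### 3.1 Theoretical Analysis

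**Theorem 1.** *For all $n\ge M$ and every Bernoulli instance $\mu$, PriceE, which is given only $M$, $K$ and $n$, satisfies*
$$R_{\mathrm{PriceE}}(\mu)\le R^*(\mu)+\tilde O\Big(\rho^\gamma\sqrt{M/n}\Big).$$
*Moreover, $|R^*(\mu)-v_G(n/M)|\lesssim\rho^\gamma\sqrt{M/n}$.*

**Remark 1 (Comparison with other strategies).** Any strategy that is run after a random shuffle of the bandits has regret at least $R^*(\mu)$, even if it was tuned to $\mu$. This covers GapE and GapE-V with their best parameters, and Successive Accepts and Rejects. Likewise, under any prior that is exchangeable across bandits, every strategy has Bayes regret at least $\mathbb ER^*(\mu)$. Hence PriceE is Bayes optimal up to $\tilde O(\varepsilon)$ for all such priors at once, including those with dependent arms.

**Remark 2 (Dynamic and static allocation).** An even split gives each bandit at most $s$ pulls. By Theorem 1, the whole benefit of sharing is, up to $\tilde O(\varepsilon)$, to replace this constraint by $s$ pulls in expectation.

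The benefit can be large for twin bandits. Suppose that every bandit has one arm of mean $p\in(0,1)$ and $K-1$ arms of mean zero, with each position of the good arm equally frequent. Any policy limited to $s$ pulls has $r(\pi)\ge p(1-1/K)(1-p)^s$. Cycling through the arms until the first success shows that $v_G(s)=0$ for $s\ge K/p$. At any such fixed $s$, the regret of PriceE tends to zero as $M$ grows.

**Remark 3 (Scope).** A reward $X\in[0,1]$ can be replaced by a Bernoulli variable of mean $X$. The bound then holds for bounded rewards, relative to the Bernoulli oracle with the same means. It does not cover an oracle that exploits smaller variances. The same benchmark is unattainable for the error probability: if all bandits are identical and have a tiny gap, the oracle never errs, while an uninformed strategy can only guess.

The proof rests on two propositions, proved in Appendices C and D.

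**Proposition 1.** *There is a number $\Lambda$, depending only on $K$ and $n$, with $2^KL\le\Lambda\lesssim1$ and the following property. Let $\lambda\in[n^{-2},1]$ and $\eta\ge\varepsilon$. Then Learn($\lambda$) uses at most $\Lambda\eta^{1-K}/\varepsilon^2$ pulls, and both $\hat t_\lambda$ and the number of pulls of $\pi_\lambda$ are at most $\Lambda/\eta^2$. With probability at least $1-n^{-19}$,*
$$r(\pi_\lambda)+\lambda t(\pi_\lambda)\le\varphi(\lambda)+\Lambda\varepsilon,\qquad|\hat t_\lambda-t(\pi_\lambda)|\le\Lambda\varepsilon/\lambda.$$

**Proposition 2.** *For every $\lambda\in[n^{-2},1]$,*
$$\varphi(\lambda)\le R^*(\mu)+\lambda s+\tilde O\big(\sqrt{\eta^{3-K}/M}\big).$$

*Proof of Theorem 1.* Uniform allocation has regret $O(s^{-1/2})$, and this also bounds $R^*$ and $v_G(s)$. Both claims therefore hold when $\Lambda^{12}\rho^\gamma>1$. Assume the contrary, so that $\rho=s^{(K-1)/2}/M$ and $n^{-2}\le\lambda_{\min}\le s^{-3/2}$.

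**Step 1.** We show that the margin $w$ is small. Put $\beta=\rho^\gamma$ and $x=\eta\sqrt s$. For $\lambda\ge\lambda_{\min}$ we have $y:=\beta/x^3=\varepsilon/(\lambda s)\le\Lambda^{-12}$. Since $\rho\le\beta^{(K+5)/3}$,
$$\frac{w(\lambda)}s=\Lambda^3\Big(y+\frac{\rho x^{1-K}}{\beta^2}\Big)\le\Lambda^3\big(y+y^{(K-1)/3}\big)\le\frac2\Lambda.\tag{1}$$
Also $\eta^3\ge\varepsilon/s\ge\varepsilon^3$, so Proposition 1 applies to every call. There are at most $2L$ calls, and we work on the event that they all succeed.

Recommending a random arm shows that $\varphi(1)\le1-1/K$. Hence $\hat t_1\le1-1/K+2\Lambda\varepsilon$. By (1) and $\varepsilon\le\Lambda^{-12}$, the price $1$ is affordable.

**Step 2.** We check the budget. Call a price *final* if its policy enters $\bar\pi$, and let $\lambda$ be final. Every call used a price at least $\lambda/2$. Three terms must be covered.

- The calls use at most $M\Lambda^2u(\lambda)$ pulls in total.
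- The estimate $\hat t_\lambda$ is within $\Lambda u(\lambda)$ of $t(\pi_\lambda)$.
- The policy $\bar\pi$ makes at most $2\Lambda/\eta^2$ pulls. By Hoeffding's inequality, its average number of pulls over the $M$ bandits is w.h.p. at most $t(\bar\pi)+2\Lambda\eta^{-2}\sqrt{L/M}$. The two terms of $u(\lambda)$ have product at least $\eta^{-4}/M$, so this is at most $t(\bar\pi)+\Lambda^2u(\lambda)$.

Per bandit, these three terms add up to at most $w(\lambda)$. Averaging over the final prices shows that $t(\bar\pi)\le s$ and that, w.h.p., the budget is not exceeded. It remains to bound $r(\bar\pi)$, because the failure events add only $O(n^{-18})$ to the regret.

**Step 3.** We claim that every final price satisfies
$$\frac{\eta^{4-K}}{M\varepsilon^3}=\frac{\rho x^{4-K}}{\beta^3}\lesssim1.\tag{2}$$
For $K\ge4$, this follows from $x\ge\beta^{1/3}$ and $\rho=\beta^{(K+5)/3}$. For $K\le3$ we have $\rho=\beta^3$, so we need $x\lesssim1$. If all prices were affordable, then $\lambda<2\lambda_{\min}\le2s^{-3/2}$. Otherwise, (1) gives $s/2<\hat t_{\lambda_-}\le\Lambda\lambda_-^{-2/3}$, and $\lambda_+\le2\lambda_-$. In both cases $x\lesssim1$.

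By (2), $\lambda w(\lambda)\lesssim\varepsilon$ and $\eta^{3-K}/M\lesssim\varepsilon^3/\eta\le\varepsilon^2$. Proposition 2 thus gives, at every final price,
$$\varphi(\lambda)\le R^*(\mu)+\lambda s+\tilde O(\varepsilon).\tag{3}$$

**Step 4.** If all prices were affordable, then $r(\bar\pi)\le\varphi(\lambda)+\Lambda\varepsilon$ and $\lambda s\lesssim\varepsilon$. By (3), $r(\bar\pi)\le R^*+\tilde O(\varepsilon)$.

Otherwise, $t(\bar\pi)\ge s-2w(\lambda_-)$. Since $\varphi$ is nondecreasing, we also have $r(\bar\pi)+\lambda_-t(\bar\pi)\le\varphi(\lambda_+)+\Lambda\varepsilon$. Using (3) and $\lambda_+-\lambda_-\le2^{-L}$,
$$r(\bar\pi)\le R^*+(\lambda_+-\lambda_-)s+2\lambda_-w(\lambda_-)+\tilde O(\varepsilon)\le R^*+\tilde O(\varepsilon).$$
This proves the first claim.

As $t(\bar\pi)\le s$, it also proves $v_G(s)\le R^*+\tilde O(\varepsilon)$. Conversely, $\varphi(\lambda)\le v_G(s)+\lambda s$ by definition. Using this in place of (3) bounds the regret of PriceE by $v_G(s)+\tilde O(\varepsilon)$ on every reordering of $\mu$. Hence $R^*\le v_G(s)+\tilde O(\varepsilon)$. □

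## 4 Lower Bounds

There are two obstacles to matching the oracle. First, the oracle can recognize a bandit from $K-1$ of its means and then look up its best arm. Second, the oracle may never need to pull an arm whose mean other strategies must pay to learn. The second mechanism is the one behind the rates of label-efficient prediction [8].

**Theorem 2.** *For Bernoulli bandits and all $M,K\ge2$:*

*(a) $\mathcal E(M,n)\ge c\,\rho^{1/2}\sqrt{M/n}$ for every $n\ge M$;*

*(b) $\mathcal E(M,n)\ge c\,M^{-1/3}$ for $n=\lceil24M/13\rceil$.*

**Corollary 1.** *Fix $K$ and let $n^*=M^{(K+1)/(K-1)}$. For Bernoulli bandits,*
$$c\,M^{-1/\max\{3,K-1\}}\le\sup_{n\ge M}\mathcal E(M,n)\le C(\log 2M)^C\,M^{-1/\max\{3,K-1\}}.$$
*Furthermore, the ratio $\mathcal E(M,n)/\sqrt{M/n}$ tends to zero as $M\to\infty$, uniformly over $M\le n\le n^*/(\log M)^C$. It is at least $c$ whenever $n\ge n^*$.*

*Proof.* We have $\rho=\min\{1,(n/n^*)^{(K-1)/2}\}$, and $n\le n^*$ implies $\log n\le3\log M$. The statements on the ratio then follow from Theorems 1 and 2(a).

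For $n\ge n^*$, uniform allocation has regret $O(M^{-1/(K-1)})$. For $n\le n^*$, we have $\varepsilon=M^{-\gamma}s^{(\gamma(K-1)-1)/2}$. This is at most $M^{-1/3}$ if $K\le4$, and at most $M^{-1/(K-1)}$ if $K\ge5$. The lower bound on the supremum follows from Theorem 2(b), and from Theorem 2(a) at $n=\lceil n^*\rceil$. □

*Proof of Theorem 2(a).* **Step 1.** Let $h=C_1/\sqrt s$ for a large constant $C_1$, and let $\Gamma=\{0,h,2h,\dots\}\cap[0,1/4]$. Select $D=\min\{M,|\Gamma|^{K-1}\}$ points $z\in\Gamma^{K-1}$. Then $D\ge c\rho M$. Divide the bandits among these points, giving each at most $2M/D$ of them.

Put $\Delta=\frac1{16}\sqrt{D/n}\le\frac1{16}$. For signs $\omega\in\{\pm1\}^D$, give the bandits at $z$ the means
$$\big(\tfrac12+z_1+\omega_z\Delta,\ \tfrac12+z_1,\ z_2,\dots,z_{K-1}\big).$$

**Step 2.** The oracle pulls each arm $\lfloor s/K\rfloor$ times, estimates $z$ by rounding the empirical means of arms $2,\dots,K$, and recommends arm 1 or arm 2 according to $\omega_z$. If $|\Gamma|=1$, nothing needs to be estimated. Otherwise $s\ge16C_1^2$, and the estimate is wrong with probability at most $2Ke^{-C_1^2/(4K)}\le1/8$. Thus $R^*\le\Delta/8$.

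**Step 3.** Fix any strategy, and let $N_z$ count its pulls of the bandits at $z$. Flipping $\omega_z$ changes the law of the experiment by a Kullback–Leibler divergence of at most $32\Delta^2\mathbb E_\omega N_z$. By Pinsker's inequality, the total variation distance is at most $4\Delta\sqrt{\mathbb E_\omega N_z}$. By Jensen's inequality, its average over the bandits is at most $4\Delta\sqrt{2n/D}<1/2$.

The flip changes the best arm of every bandit at $z$, and a wrong recommendation costs at least $\Delta$. The regret averaged over $\omega$ is therefore at least $\Delta/4$. Hence $\mathcal E(M,n)\ge\Delta/8\ge c\sqrt{\rho/s}$. □

*Proof of Theorem 2(b).* **Step 1.** Let $\Delta=M^{-1/3}/12$, and draw one fair sign $\omega$. Bandit $m$ has means $(p_m,\frac12+\omega\Delta,0,\dots,0)$, where the $p_m$ are independent and uniform on $\{\frac14,\frac34\}$. This prior is exchangeable given $\omega$, so $\mathbb ER^*$ is at most the Bayes regret of any strategy that is told $\omega$. We compare strategies through their *gain* $\sum_m\mathbb E[\mu_{mJ_m}-\frac12]$. We may assume that $J_m\in\{1,2\}$.

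Let $x$ be the number of successes minus the number of failures of arm 1 in a given bandit. The posterior mean of that arm is $\frac12+g(x)$, where $g(x)=\frac{3^x-1}{4(3^x+1)}$. In particular, $g(1)=\frac18$ and $g(2)=\frac15$.

**Step 2.** The informed strategy pulls arm 1 until $x\in\{-1,2\}$ if $\omega=1$, and until $x\in\{-2,1\}$ if $\omega=-1$. It recommends arm 1 when $x>0$ and arm 2 otherwise.

A first-step calculation shows that either test takes $24/13$ pulls on average and ends at $|x|=1$ with probability $8/13$. The gain per bandit is therefore $\frac1{13}+\frac{3\Delta}{26}$. Run the tests one after another. Their lengths are i.i.d. with finite variance, so $O(\sqrt M)$ of them, in expectation, are unfinished when the budget runs out. The total gain is at least
$$\frac M{13}+\frac{3M\Delta}{26}-O(\sqrt M).$$

**Step 3.** Consider an uninformed strategy, and let $\bar N$ be its expected number of pulls of arm 2 over all bandits. Put $\lambda_0=3/176$, $V(0)=1/22$, and $V(x)=|g(x)|/2$ for $x\ne0$. A pull of arm 1 increases $V(x)$ in expectation by $\lambda_0$ if $|x|\le1$, and by zero otherwise. Since $\mathbb Eg(x_m)=0$ at the end of the run,
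$$\sum_m\mathbb E\max\{g(x_m),0\}\le\sum_m\mathbb EV(x_m)\le\frac M{22}+\lambda_0(n-\bar N)\le\frac M{13}+1-\lambda_0\bar N.$$

This bounds the gain from recommending arm 1. The gain from recommending arm 2 is $\Delta\,\mathbb E[\omega\,\#\{m:J_m=2\}]$. By Pinsker's inequality, the laws of the experiment under the two signs are within total variation distance $4\Delta\sqrt{\bar N}$, so this term is at most $2M\Delta^2\sqrt{\bar N}$.

Maximizing over $\bar N$, the total gain is at most
$$\frac M{13}+1+\frac{M^2\Delta^4}{\lambda_0}\le\frac M{13}+1+\frac{M\Delta}{26}.$$
Thus $\mathcal E(M,n)\ge\Delta/13-O(M^{-1/2})$. This proves the claim for large $M$, and part (a) covers bounded $M$. □

## 5 Conclusion

For the average simple regret of Bernoulli bandits with a fixed number of arms, we determined up to logarithms both the range of budgets in which one strategy can match the permutation oracle on every instance and the worst-case cost of not knowing the instance.

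Three questions remain open. At a given budget below the threshold, our bounds leave the exponent of $\rho$ between $\gamma$ and $1/2$. PriceE searches an exponentially large class of policies, and we do not know whether an efficient strategy has the same guarantee. Finally, it would be useful to compete with an oracle that also knows the variances of general bounded rewards.

## A Reduction to Finitely Many Types

Fix a horizon $T\le n^2$. We show that, as long as its best arm is in doubt, a bandit behaves like one of $\tilde O(T^{(K-1)/2})$ types.

### A.1 Live histories

Represent a bandit $\theta$ by a table with one column of independent rewards per arm, each read in order. Let $a(p)=\arcsin\sqrt p$. Then
$$\mathrm{kl}(q,p)\ge-2\log\cos(a(q)-a(p))\ge(a(q)-a(p))^2.$$
By Chernoff's bound, w.h.p. the mean $\hat\theta_k(t)$ of the first $t$ entries of column $k$ satisfies
$$|\hat\theta_k(t)-\theta_k|\le|a(\hat\theta_k(t))-a(\theta_k)|<\tfrac1{10}\sqrt{L/t}\qquad\text{for all }k\text{ and }t\le n^2.\tag{4}$$

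A history with pull counts $t_k\ge1$ is *settled* if one of the intervals $a(\hat\theta_k(t_k))\pm\frac1{10}\sqrt{L/t_k}$ lies strictly above all the others. A policy is *prompt* if it stops at every settled history and recommends the corresponding arm.

Put $\delta_k=|a(\theta_k)-\max_{j\ne k}a(\theta_j)|$. The *cap* $c_k$ is the minimum of $T$ and the least power of two that is at least $L/\delta_k^2$, with $c_k=T$ if $\delta_k=0$. Thus $\delta_k\le\sqrt{2L/c_k}$. A history is *live* if its length is at most $T$ and $t_k\le c_k$ for some $k$.

**Lemma 1.** *On the event (4), a settled history identifies the best arm, and every unsettled history of length at most $T$ is live.*

*Proof.* The first claim is immediate. If a history of length at most $T$ is not live, then $t_k\ge L/\delta_k^2$ for all $k$. The best arm $i$ is then unique, and its interval lies above that of any other arm $j$ by at least $\delta_j-\delta_i/5-\delta_j/5>0$. □

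### A.2 Types

Draw an arm $k$ uniformly, independently of the table. The *window* consists of the first $c_k$ entries of column $k$ and the first $T$ entries of every other column.

**Lemma 2.** *From $\theta$, $k$, the window and independent randomness, one can generate a type $Y$ with the following properties.*

1. *$Y$ lies in a fixed set of size $\tilde O(T^{(K-1)/2})$ that contains a failure symbol $\bot$, and $Y\ne\bot$ w.h.p.*
2. *A type $y\ne\bot$ determines $k$ and all the caps. Given $Y=y$, the law of the window does not depend on $\theta$.*

*Proof.* **Step 1.** Consider one column of the window, with length $t$, mean $p$ and sum $S$. Divide the range of $a$ into $\lceil\pi\sqrt t/2\rceil$ equal cells. Let $[p_0,p_1]$ be the set of means in the cell of $p$, and let $V$ be the minimum of $q(1-q)$ over $q\in[p_0,p_1]$. We define an integer $z$ such that the law of the column, given the cell and $z$, does not depend on $p$. We use the fact that $\sqrt{p(1-p)}$ is a 1-Lipschitz function of $a(p)$.

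*Case 1: $tV\le L$.* Take $z=S$. Given $S$, the column is a uniformly random arrangement. Since $tp(1-p)\le4L$, w.h.p. $\min\{z,t-z\}=O(L)$.

*Case 2: $tV>L$.* Now $q(1-q)\le4V$ throughout the cell. Differentiating $p$ and $\operatorname{logit}p$ with respect to $a$ gives
$$t(p-p_0)\le4\sqrt{tV},\qquad0\le b:=\operatorname{logit}p-\operatorname{logit}p_0\le2/\sqrt{tV}.$$
Put $S_0=tp_0-2\sqrt{LtV}$. Declare failure if $S<S_0$, and otherwise draw $z$ from the Poisson law with mean $b(S-S_0)$.

By Bernstein's inequality, $|S-tp|\le2\sqrt{LtV}$ except with probability $2e^{-L/3}$. On that event there is no failure and the Poisson mean is at most $16\sqrt L$. Hence w.h.p. $z$ is defined and $z\le L$. The joint probability of a given column and of $z$ is
$$\Big[(1-p)^te^{bS_0}\frac{b^z}{z!}\Big]\cdot\Big[e^{S\operatorname{logit}p_0}(S-S_0)^z\mathbf 1\{S\ge S_0\}\Big].$$
The first factor does not involve the column, and the second does not involve $p$. This gives the required conditional law.

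**Step 2.** Let $Y$ consist of $k$, the caps, and the cell and integer of every column. Set $Y=\bot$ if some column fails or has its integer outside the stated range. Property 2 follows because the columns are independent.

There are $\tilde O(1)$ choices for $k$, the caps and the integers, and $O(\sqrt T)$ cells for each column $j\ne k$. The value $a(\theta_k)$ lies within $\sqrt{2L/c_k}$ of some other $a(\theta_j)$. Once the other cells are fixed, only $O(\sqrt L)$ cells are therefore possible for column $k$. This gives the count in Property 1. □

### A.3 Windowed runs

The *windowed run* of a policy ends when the policy recommends an arm, requests an entry outside the window, or requests a $(T+1)$-st pull. Give each history in this run the weight
$$W=K/\#\{j:t_j\le c_j\}\le K.$$
Let $\tilde\tau$ be the total weight of the histories of length less than $T$ at which a pull is requested. Let $\chi_j$ be the weight of the last history if the run ends by recommending $j$, and zero otherwise. If $Y=\bot$, set $\tilde\tau$ and all the $\chi_j$ to zero.

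In the unrestricted run, let $\tau^{\rm live}$ count the pulls made from live histories of length less than $T$. Let $\mathcal L$ be the event that the recommendation is made at a live history. Over the draw of $k$, a live history of the unrestricted run belongs to the windowed run with probability exactly $1/W$, and no other history does. Hence, for every $\theta$ and every policy,
$$\mathbb E_\theta\tilde\tau=\mathbb E_\theta\tau^{\rm live}-O(n^{-18}),\qquad\mathbb E_\theta\chi_j=\mathbb P_\theta(\mathcal L,\,J=j)-O(n^{-18}).\tag{5}$$
The subtracted terms are nonnegative and come only from the event $Y=\bot$.

## B Nearly Optimal Policies Are Regular

Let $\Pi(T,B)$ be the class of prompt policies that make at most $T$ pulls and satisfy $\mathbb P_\theta(\Delta_J>B)\le n^{-19}$ for every $\theta$.

Fix $\lambda\in[n^{-2},1]$ and $B\in[\eta,n]$, and put $T=\lceil L/\eta^2\rceil$. Define
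$$\psi(x)=(x\wedge B)-\frac{(x\wedge B)^2}{2B},\qquad\varphi^-=\inf_\pi\mathbb E\big[\lambda(\tau\wedge T)+\psi(\Delta_J)\mathbf 1\{\tau\le T\}\big],$$
where the bandit is drawn from $G$. The function $\psi$ is nondecreasing and lies between $(x\wedge B)/2$ and $x\wedge B$. In particular, $\varphi^-\le\varphi(\lambda)$.

**Lemma 3.** *Some $\pi^\circ\in\Pi((K+1)T,B)$ satisfies $\mathbb E\Delta_J^2\lesssim\eta^2$ and*
$$r(\pi^\circ)+\lambda t(\pi^\circ)\le\varphi^-+\tilde O(\eta^2/B).$$

*Proof.* The problem defining $\varphi^-$ has a finite horizon, so it has an optimal deterministic policy $\pi$.

**Step 1.** From any history, one may pull each arm $\lceil\eta^{-2}\rceil$ more times and recommend the arm with the best fresh average. This costs at most $2K\eta$ in pulls and $K\eta$ in expected regret. By optimality, at every history of length $t$ that $\pi$ reaches with positive probability, the conditional expectation of $(\tau\wedge T)-t$ is at most $3K/\eta^2$.

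Applying Markov's inequality to successive blocks of $\lceil6K/\eta^2\rceil$ pulls gives
$$\mathbb P(\tau\ge T)\le2^{-\lfloor L/(7K)\rfloor}\le n^{-20}.$$
We may thus force $\pi$ to stop by time $T$, while keeping its cost within $n^{-20}$ of $\varphi^-$.

**Step 2.** For $x\in[\eta,1]$, an *$x$-check* pulls each arm $\lceil L/x^2\rceil$ more times. It replaces $J$ by the arm with the best fresh average if that average exceeds the one of $J$ by more than $x/5$. By (4), w.h.p. the check does not increase the regret and leaves it below $2x/5$. On the same event, if the regret was at least $x$, the check brings it below $x/5$.

For $\eta\le x\le B\wedge1$, we have $\psi(x)-\psi(x/5)\ge3x/10$. Appending an $x$-check to $\pi$ cannot bring the cost below $\varphi^-$, so
$$\tfrac{3x}{10}\,\mathbb P(\Delta_J\ge x)\le\lambda K\lceil L/x^2\rceil+O(n^{-20}).$$
Hence $\mathbb P(\Delta_J\ge x)\lesssim\eta^3/x^3$. Integrating against $2x\,dx$ gives $\mathbb E(\Delta_J\wedge B)^2\lesssim\eta^2$, and therefore
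$$\mathbb E(\Delta_J\wedge B)+\lambda t(\pi)\le\varphi^-+\tilde O(\eta^2/B).$$

**Step 3.** If $B<1$, append a $B$-check. It takes at most $KT$ pulls and costs $\tilde O(\eta^3/B^2)\le\tilde O(\eta^2/B)$. Then make the policy prompt, and call the result $\pi^\circ$.

By Lemma 1, for every $\theta$ the regret of $\pi^\circ$ is at most the minimum of $B$ and the regret of $\pi$, except with probability $2n^{-20}$. All the claims follow. □

## C Proof of Proposition 1

**Lemma 4.** *For $T\le n^2$, there is a subset $\Pi_0(T,B)\subseteq\Pi(T,B)$ with $\log|\Pi_0|\lesssim T^{(K-1)/2}$ and the following property. For each $\pi\in\Pi(T,B)$ there is $\pi'\in\Pi_0$ such that, for every $\theta$, the two policies differ by at most $n^{-10}$ in $\mathbb E_\theta\tau$ and in the probability of recommending each suboptimal arm.*

*Proof.* By Lemma 2, the vector
$$f_y(\pi)=\mathbb E[(\tilde\tau,\chi_1,\dots,\chi_K)\mid Y=y]\in[0,KT]^{K+1}$$
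does not depend on $\theta$. Round all the coordinates of $(f_y(\pi))_y$ to multiples of $n^{-11}$, and keep one policy for each rounded value that occurs. The size bound follows from the number of types.

For a prompt policy with $\tau\le T$, Lemma 1 shows that, on the event (4), $\tau=\tau^{\rm live}$ and every suboptimal recommendation is made at a live history. By (5), the quantities in the statement equal coordinates of $\sum_y\mathbb P_\theta(Y=y)f_y(\pi)$ up to $O(n^{-18})$. □

*Proof of Proposition 1.* Put $D=\eta^{1-K}$. The parameters of Learn satisfy
$$\eta\le B\le n,\quad T'\le n^2,\quad T'\lesssim\eta^{-2},\quad\log|\Pi_0|\lesssim D,\quad B\le1/\kappa\lesssim B.$$
Learn uses $2KT'N\lesssim D/\varepsilon^2$ pulls, and its policies make at most $T'$ pulls. This gives the deterministic claims.

**Step 1.** For each fixed $\pi\in\Pi_0$, the $X_i(\pi)$ are independent copies of a variable $X(\pi)$ with $0\le\kappa X\le1/2$. By (4) and the definition of $\Pi(T',B)$, the truncation at $2B$ is active with probability $O(n^{-19})$. Given the bandit, $Z$ is independent of $J$. Hence
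$$\mathbb EX(\pi)=r(\pi)+\lambda t(\pi)+b_0+O(n^{-19}),\tag{6}$$
where $b_0=\mathbb E[\max_kZ_k-\max_k\theta_k]$ does not depend on $\pi$.

**Step 2.** Write $\hat X(\pi)=\frac1N\sum_i(X_i+\kappa X_i^2)$. We have $e^{-x-x^2}\le1-x$ on $[0,\frac12]$. Markov's inequality and a union bound then show that, w.h.p.,
$$\mathbb EX(\pi)\le\hat X(\pi)+\frac{\log|\Pi_0|+L}{\kappa N}\qquad\text{for all }\pi\in\Pi_0.\tag{7}$$

Let $\pi'\in\Pi_0$ approximate the policy $\pi^\circ$ of Lemma 3. Since $X\le\Delta_J+2\max_k|Z_k-\theta_k|+\lambda T'$, we have $\mathbb EX(\pi')^2\lesssim\eta^2$. Using $e^x\le1+x+x^2$ on $[0,1]$, w.h.p.
$$\hat X(\pi')\le\mathbb EX(\pi')+4\kappa\,\mathbb EX(\pi')^2+\frac L{\kappa N}.\tag{8}$$

As $\hat X(\pi_\lambda)\le\hat X(\pi')$, combining (6)–(8) with Lemma 3 gives
$$r(\pi_\lambda)+\lambda t(\pi_\lambda)\le\varphi(\lambda)+\tilde O\Big(\frac{\eta^2}B+\frac{BD}N\Big)\le\varphi(\lambda)+\tilde O(\varepsilon).$$

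**Step 3.** By Hoeffding's inequality and a union bound over $\Pi_0$, w.h.p.
$$|\hat t_\lambda-t(\pi_\lambda)|\le T'\sqrt{(\log|\Pi_0|+L)/N}\lesssim\varepsilon/\lambda.$$
Taking $\Lambda$ larger than $2^KL$ and all the hidden factors completes the proof. □

## D Proof of Proposition 2

Put $D=\eta^{1-K}$. Pulling each arm $\lceil\eta^{-2}\rceil$ times shows that $\varphi(\lambda)\le3K\eta$, so we may assume $D\le M$. Set $T=\lceil L/\eta^2\rceil$ and $B=\eta\sqrt{M/D}\in[\eta,n]$.

We enlarge the types so that they carry the regrets. For each arm $j$, round $\Delta_j(\theta)\wedge B$ at random, without bias, to one of its two neighbors in $\{0\}\cup\{2^{-i}:0\le i\le L\}$. Use independent randomness, and call the result $\xi_j$. Then
$$\mathbb E_\theta\xi_j=\Delta_j\wedge B,\qquad\mathbb E_\theta\xi_j^2\le2(\Delta_j\wedge B)^2+2^{-L}.\tag{9}$$
Append $(\xi_j)_j$ to every type other than $\bot$. Lemma 2 remains true, with a number of types $D'\lesssim D$.

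### Part 1. Decoupling

The *record* of a bandit lists the actions and answers of its windowed run. The first answer says whether $Y=\bot$, in which case the record ends. After that, an action that ends the windowed run is answered by the type $Y$, and any other action is answered by its reward. This definition also applies to each bandit under a joint strategy, using the actions addressed to that bandit.

**Lemma 5.** *Run any strategy on a uniformly shuffled copy of $\mu$, and let $\bar P$ be the law of the record of a uniformly chosen position. There is a policy $\pi$ whose record, on a bandit drawn from $G$, has a law $Q_\pi$ satisfying*
$$\mathrm{KL}(\bar P\,\|\,Q_\pi)\le\frac{D'(1+\log(M+1))}M.$$

Step 2 of the proof is the standard method of types; related bounds for non-adaptive observations appear in [20, 12]. Step 3 uses the product structure of transcripts, which is familiar from information complexity [4].

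*Proof.* **Step 1.** We rewrite the experiment. Generate a table and a type independently for each *identity* $i\in\{1,\dots,M\}$, using the means $\mu_i$. Then assign the identities to the positions uniformly at random. The *input* of a position is its type, together with its window if the type is not $\bot$.

Condition on the types of the identities and on the types of the positions. Within each type, the assignment of identities is uniform. By Lemma 2, the windows in the inputs are independent of one another and of this assignment.

We may therefore postpone choosing the identity of a position until its record ends. At that time we draw it uniformly among the unused identities of the same type. We then complete its table from the conditional law given the identity, the type and the entries already read. This does not change the joint law of the records.

Let $U$ consist of the list of types of the identities, together with an independent random seed for the strategy and for the postponed draws. Given $U$, the records $O=(O_1,\dots,O_M)$ are produced by a deterministic procedure that sees the inputs only through the answers in the records. We let this procedure halt if a postponed draw is impossible, which never happens in the true experiment.

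**Step 2.** Let $P_U$ be the law of the $M$ inputs given $U$. Let $Q$ be the law of the input of one bandit drawn from $G$, and let $\nu$ be the law of its type. Let $\hat\nu$ be the empirical distribution of the types of the identities.

Under $P_U$, the sequence of types is uniform over all sequences with empirical distribution $\hat\nu$. There are at least $(M+1)^{-D'}e^{M\,\mathrm{Ent}(\hat\nu)}$ such sequences, where $\mathrm{Ent}$ is Shannon entropy. Given the types, the windows have the same law under $P_U$ and under $Q^{\otimes M}$. Thus
$$\mathrm{KL}(P_U\|Q^{\otimes M})\le D'\log(M+1)+M\,\mathrm{KL}(\hat\nu\|\nu).$$
Each $M\hat\nu_y$ is a sum of independent indicators with mean $M\nu_y$. Hence $\mathbb E\,\mathrm{KL}(\hat\nu\|\nu)\le\sum_y\mathrm{Var}(\hat\nu_y)/\nu_y\le D'/M$, and
$$\mathbb E\,\mathrm{KL}(P_U\|Q^{\otimes M})\le D'(1+\log(M+1)).\tag{10}$$

**Step 3.** Factor $\bar P(o)=\pi(o)p(o)$. Here $\pi(o)$ is the product of the conditional probabilities of the actions in $o$, and $p(o)$ is the product of those of the answers, each given the preceding part of the record.

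Before any action, the record contains only the fact that $Y\ne\bot$ and an ordinary history of arms and rewards. The conditional laws of the actions therefore define a policy $\pi$, which we extend to all other histories by stopping. Its record has law $Q_\pi(o)=\pi(o)q(o)$, where $q(o)$ is the probability that an input drawn from $Q$ answers the actions of $o$ as recorded in $o$.

Fix $U$ and a value of $O$ that can occur. The inputs that produce $O$ form a product set: for each $m$, input $m$ must give the answers in $O_m$. Under $Q^{\otimes M}$, this value of $O$ thus has probability $\prod_mq(O_m)$.

Similarly, $\prod_mp(O_m)$ is the probability of $O$ when the same procedure receives answers drawn from the conditional laws that define $p$. These products sum to at most one, so Gibbs' inequality gives $\mathbb E\log\prod_mp(O_m)\le\mathbb E\log\mathbb P(O\mid U)$. Consequently,
$$M\,\mathrm{KL}(\bar P\|Q_\pi)=\mathbb E\sum_m\log\frac{p(O_m)}{q(O_m)}\le\mathbb E\log\frac{\mathbb P(O\mid U)}{\prod_mq(O_m)}\le\mathbb E\,\mathrm{KL}(P_U\|Q^{\otimes M}).$$
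The last step is the data processing inequality, and (10) concludes. □

### Part 2. Comparing the costs

Fix a strategy, let $\bar R$ be its regret on the shuffled instance, and take $\pi$ from Lemma 5. Define a nonnegative function of the record by
$$F=\lambda\tilde\tau+\sum_j\chi_j\xi_j,$$
with $F=0$ if $Y=\bot$. Given the assignment of identities, the strategy's run is independent of the auxiliary arms $k$ and of the roundings $\xi_j$. Averaging over these as in (5) gives
$$\mathbb E_{\bar P}F\le\lambda s+\bar R.\tag{11}$$

Let $\alpha=1/(4KB)$. The Donsker–Varadhan inequality states that $\alpha\mathbb E_{\bar P}F\ge-\log\mathbb E_{Q_\pi}e^{-\alpha F}-\mathrm{KL}(\bar P\|Q_\pi)$. Since $-\log z\ge1-z$ and $1-e^{-x}\ge x-x^2/2$ for $x\ge0$, Lemma 5 yields
$$\mathbb E_{\bar P}F\ge\mathbb E_{Q_\pi}\big[F-\tfrac\alpha2F^2\big]-\tilde O(BD/M).\tag{12}$$

At most one $\chi_j$ is nonzero, so $F^2\le2(K\lambda T)^2+2K\sum_j\chi_j\xi_j^2$. Using (5), (9) and $\lambda T\lesssim\eta$,
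$$\mathbb E_{Q_\pi}\big[F-\tfrac\alpha2F^2\big]\ge\mathbb E\big[\lambda\tau^{\rm live}+\psi(\Delta_J)\mathbf 1_{\mathcal L}\big]-\tilde O(\eta^2/B),\tag{13}$$
where the right side refers to $\pi$ run on a bandit drawn from $G$.

Now make $\pi$ prompt. By Lemma 1, on the event (4) the cost of the resulting policy, in the problem defining $\varphi^-$, is at most the random variable in brackets on the right of (13). The expectation of that variable is therefore at least $\varphi^--\tilde O(n^{-20})$. By Lemma 3, $\varphi^-\ge\varphi(\lambda)-\tilde O(\eta^2/B)$.

Combining this with (11)–(13),
$$\bar R+\lambda s\ge\varphi(\lambda)-\tilde O\Big(\frac{\eta^2}B+\frac{BD}M\Big)=\varphi(\lambda)-\tilde O\big(\sqrt{\eta^{3-K}/M}\big).$$
Taking the infimum over strategies proves the proposition. □
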